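\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\res}{res}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fm}{\mathfrak m}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\title{Outlier-free Toeplitz-plus-boundary eigenvalue problems\\ on smooth domains and polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an interval, a Hankel correction turns a Toeplitz discretization of the Dirichlet Laplacian into a generalized matrix eigenvalue problem (GEVP) that has no outliers and keeps the order of the stencil. We prove that a boundary correction with these properties exists on every smooth bounded domain in $\mathbb R^d$ and, up to a logarithmic factor in the error, on every polygon. The result covers all symmetric positive scalar stencils of any order $2m$, including those of central differences and of maximally smooth splines. The grid is uniform and need not fit the boundary. The mass matrix is the unmodified Toeplitz matrix, and the stiffness matrix is changed symmetrically in a boundary layer whose width is a fixed number of cells. For small mesh size $h$, all discrete eigenvalues lie in the range of the symbol, and the $j$-th one has relative error $O((h^2\lambda_j)^m)$, uniformly in $j$. Corners, re-entrant or not, cost at most a power of a logarithm. This is an existence result, and the width of the layer is not optimized.
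\end{abstract}

\section{Introduction}

Consider the fourth-order difference matrix
\[
A=\frac1{12h^2}\begin{bmatrix}
29&-16&1\\ -16&30&-16&1\\ 1&-16&30&-16&1\\ &\ddots&\ddots&\ddots&\ddots&\ddots\\ &&&1&-16&29
\end{bmatrix}_{n\times n},\qquad h=\frac1{n+1}.
\]
It is Toeplitz except for two entries, and its eigenvalues are
\[
\lambda_j^h=\frac{30-32\cos(j\pi h)+2\cos(2j\pi h)}{12h^2},\qquad j=1,\dots,n.
\]
The two modified entries achieve three things at once. The matrix stays symmetric. No eigenvalue leaves the range of the symbol, so there are no outliers to restrict an explicit time step. Every eigenvalue $j^2\pi^2$ of $-u''=\lambda u$, $u(0)=u(1)=0$, with $j\le n$ is approximated with the order of the interior stencil.

Deng \cite{Deng}, following Strang and MacNamara \cite{SM}, obtained such formulas for GEVPs $Ax=\lambda Bx$ with Toeplitz-plus-Hankel matrices of any bandwidth. He proposed this structure as a guide for removing outliers in isogeometric analysis (IGA) and for designing high-order difference schemes near a boundary. On intervals and boxes, outlier-free IGA is now well understood \cite{HHRS,MSS,Lam,Ricci}. The Hankel term, however, comes from reflecting the grid in the boundary, which is not possible for a curved boundary or a general corner.

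For unfitted grids there are high-order summation-by-parts operators \cite{HYK} and cut finite elements with a time step independent of the cuts \cite{BHL}. Stability at the free-space limit has been studied for staircased boundaries \cite{FDTD}. Corners raise a further difficulty. A re-entrant angle $\omega$ normally produces an eigenvalue error of order $h^{2\pi/\omega}$, which is $h^{4/3}$ for the L-shaped membrane; see, for example, \cite{Amore}. Zenger and Gietl \cite{ZG} and Egger, R\"ude and Wohlmuth \cite{ERW} removed this pollution from second-order schemes by changing a few entries at the corner. For elements of degree $k$, Horger, Pustejovska and Wohlmuth \cite{HPW} proved order $k+1$ in a weighted norm for the Poisson problem, assuming a locally symmetric mesh and a modification that cancels the pollution terms. We know of no result in the literature that combines symmetry, absence of outliers and the full eigenvalue order of an arbitrary stencil on curved domains or general polygons.

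We prove that the three properties can be achieved together for the Dirichlet Laplacian on smooth domains and, with a logarithmic loss in the error, on polygons. Only the stiffness matrix has to be changed. The construction has three parts.
\begin{itemize}
\item The Hankel term is replaced by a band-limited function of the continuous Laplacian. Such a function is a local operator \cite{CGT}, and on a half-space its kernel is a convolution kernel minus its mirror image.
\item This gives a matrix with very small eigenvalues. We join it to the prescribed stencil by a sum of squares, which preserves the upper end of the spectrum exactly. Lowering a spectrum by high-order terms is also the idea of SoftFEM \cite{DE}.
\item At a corner we build discrete versions of the functions $r^{k\pi/\omega+2l}\sin(k\pi\vartheta/\omega)$ and correct the matrices so that the relevant ones satisfy the discrete equations. This develops the energy correction of \cite{ZG,ERW}. The terms with $l>0$ appear because we treat an eigenvalue problem.
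\end{itemize}

Section~\ref{sec:main} states the main theorem and constructs the matrices. Section~\ref{sec:eig} proves the eigenvalue estimates. Section~\ref{sec:concl} describes the limits of the result.

\section{Main results}\label{sec:main}

\subsection{Notation and problem statement}

For a trigonometric polynomial $g(\theta)=\sum_y\hat g_ye^{iy\cdot\theta}$ on $[-\pi,\pi]^d$, let $T(g)$ be the multilevel Toeplitz operator with entries $\hat g_{x-y}$, and let $T_G(g)$ be its restriction to a set $G$ of grid nodes. A \emph{stencil of order $2m$}, $m\ge1$, is a pair of real even trigonometric polynomials such that
\begin{equation}\label{stencil}
b>0,\qquad a(\theta)>0\ \ (\theta\ne0),\qquad \frac{a(\theta)}{b(\theta)}=|\theta|^2+O(|\theta|^{2m+2}).
\end{equation}
We normalize $b(0)=1$ and put $\Lambda=\max a/b$. Central differences have $b=1$. Tensor-product splines of degree $m$ and maximal smoothness give a stencil of order $2m$.

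A bounded Lipschitz domain $\Omega\subset\mathbb R^d$ is \emph{admissible} in either of two cases: its boundary is $C^\infty$; or $d=2$ and the boundary is $C^\infty$ apart from finitely many corners, near each of which $\Omega$ coincides with a sector of angle $\omega\in(0,2\pi)$. Polygons, understood to be Lipschitz, are admissible. Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$ on $\Omega$.

\begin{theorem}[Outlier-free matrices of full order]\label{main}
Let $(a,b)$ be a stencil of order $2m$ and let $\Omega$ be admissible. There are constants $K,C,p,h_0$ with the following property. For $0<h\le h_0$ there is a real symmetric matrix $H$, indexed by $G=\Omega\cap h\mathbb Z^d$, such that the GEVP
\[
h^{-2}\big(T_G(a)-H\big)v=\lambda^h\,T_G(b)\,v,
\]
with eigenvalues $\lambda_1^h\le\lambda_2^h\le\cdots$, satisfies:
\begin{enumerate}
\item[(i)] $|H_{xy}|\le C$, and $H_{xy}=0$ unless $|x-y|\le Kh$ and both nodes lie within $Kh$ of $\partial\Omega$;
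\item[(ii)] $0<\lambda_j^h\le\Lambda h^{-2}$ for $j=1,\dots,|G|$;
\item[(iii)] for $j=1,\dots,|G|$,
\[
\frac{|\lambda_j^h-\lambda_j|}{\lambda_j}\le C\,(h^2\lambda_j)^m\log^p\Big(2+\frac1{h^2\lambda_j}\Big).
\]
\end{enumerate}
If the boundary is smooth, then $p=0$.
\end{theorem}

For example, the eighth-order central difference Laplacian on a rotated L-shaped domain has a symmetric boundary correction with errors $O(h^8|\log h|^p)$ for each fixed eigenvalue. By (ii), the leapfrog scheme for the corresponding wave equation is explicit and conserves a positive energy for every time step below $2h/\sqrt\Lambda$. This is the stability limit without a boundary.

From now on we dilate by $1/h$. The grid has unit spacing, $\Omega$ denotes the dilated domain, $L$ is its Dirichlet Laplacian, and $B=T_G(b)$. Constants are independent of $h$, which is assumed small. Unmarked norms are those of $L^2$ or $\ell^2$, and $\|v\|_A^2=\ip{Av}v$. An operator is \emph{local} if it enlarges supports by at most a constant distance. The indicator of a set $Z$ is $1_Z$.

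\subsection{Toeplitz-plus-boundary matrices}

Let $\delta_j=e^{i\theta_j}-1$, and let $\fm^n$ be the ideal of trigonometric polynomials vanishing to order $n$ at $0$. It is generated by the $\delta^\alpha$ with $|\alpha|=n$, and also by their conjugates. Put $w_n=\sum_{|\alpha|=n}|\delta^\alpha|^2$. The case $n=0$ of the next lemma is due to Dritschel \cite{Dri}.

\begin{lemma}[Sums of squares]\label{sos}
Let $g$ be a real even trigonometric polynomial, positive for $\theta\neq0$. Suppose $g=\sum_{|\alpha|=|\beta|=n}c^0_{\alpha\beta}\theta^{\alpha+\beta}+O(|\theta|^{2n+1})$ with $c^0$ positive definite. Then $g=\sum_i|g_i|^2$ for finitely many $g_i\in\fm^n$ with real coefficients.
\end{lemma}

\begin{proof}
We can write $g=\sum\bar\delta^\alpha c_{\alpha\beta}\delta^\beta$ with a Hermitian matrix $c(\theta)$ of trigonometric polynomials and $c(0)=c^0$. Let $\chi=(1-\epsilon w_n)^k$ with $\epsilon$ small. The matrix $\chi c+(1-\chi)g\,w_n^{-1}I$ is polynomial, represents the same $g$, and is positive definite everywhere when $k$ is large. Call it $c$.

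Let $Q$ be a cube of $\ell^d$ nodes and $\tilde c_y=\hat c_y/\prod_j(1-|y_j|/\ell)$. For large $\ell$ the symbol with coefficients $\tilde c_y$ is positive definite, hence so is the finite matrix $(\tilde c_{x-y})_{x,y\in Q}$. Since
\[
c(\theta)=\ell^{-d}\sum_{x,y\in Q}\tilde c_{x-y}e^{i(x-y)\cdot\theta},
\]
factoring this matrix gives the $g_i$. As $g$ is even, each $g_i$ may be replaced by the two polynomials formed from the real and imaginary parts of its coefficients.
\end{proof}

Put $n=2m+2$. Let $\varphi$ be a tensor-product Daubechies scaling function \cite{Dau}. It has compact support, its integer translates $\varphi_x$ are orthonormal and reproduce polynomials of degree less than $n$, and
\[
\sum_k|\hat\varphi(\theta+2\pi k)|^2=1,\qquad |\hat\varphi(\theta)|^2=1+O(|\theta|^{2n}).
\]
Set $(Su)_x=\ip u{\varphi_x}$. Choose a real polynomial $P$ with $1-sP(s)^2=(1-s)^{2n}\varrho(s)$ and $\varrho>0$ on the range of $b$. Such a $P$ is obtained by approximating $s^{-1/2}(1-\epsilon(1-s)^{2n})^{1/2}$ in $C^{2n}$ while keeping its Taylor polynomial of degree $2n$ at $1$. With $q=P(b)$, Lemma~\ref{sos} applied to $\varrho(b)$ gives
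\[
1-bq^2=\sum_i|p_i|^2,\qquad p_i\in\fm^n.
\]

\begin{lemma}[Almost isometric coordinates]\label{coord}
There is a bounded local operator $R:L^2(\Omega)\to\ell^2(G)$, equal to $T(q)S$ beyond a constant distance from the boundary, such that $W=I-R^*BR$ satisfies
\[
W\ge0,\qquad \|Wu\|\le C\|\nabla^ku\|\quad(1\le k\le 2m+2).
\]
\end{lemma}

\begin{proof}
Let $K_1$ be large, and let $G_1$ consist of the nodes of $G$ farther than $K_1$ from the boundary. Put
\[
R_0=T(q)1_{G_1}S,\qquad
Xu=\Big(u-\sum_{x\in G_1}\ip u{\varphi_x}\varphi_x,\ \big(T(p_i)1_{G_1}Su\big)_i\Big).
\]
Then $\|u\|^2=\|R_0u\|_B^2+\|Xu\|^2$. The operator $X$ is local, and it annihilates the polynomials $\mathbb P_{n-1}$ at distance more than $2K_1$ from the boundary.

Take a maximal $K_1$-separated set of boundary points $y_k$. Divide the layer of width $2K_1$ into cells $U_k$ according to the nearest $y_k$. Let $\Pi_k$ be the orthogonal projection onto $1_{U_k}X\mathbb P_{n-1}$. Its rank is at most $\dim\mathbb P_{n-1}$, which does not depend on $K_1$. By the interior cone condition, for large $K_1$ we can choose that many nodes of $G$ within $K_1/3$ of $y_k$, separated from each other by more than the bandwidth of $B$. The unit vectors at all these nodes are mutually $B$-orthogonal, and they are $B$-orthogonal to the range of $R_0$.

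Define $Ru$ by adding to $R_0u$, at these nodes, the orthonormal coordinates of $\Pi_kXu$ divided by $\hat b_0^{1/2}$. Then $W=Y^*Y$ with $Y=(I-\sum_k\Pi_k)X$. The operator $Y$ is bounded and local, and it annihilates $\mathbb P_{n-1}$ everywhere. The Bramble--Hilbert lemma on patches of bounded size gives the estimate.
\end{proof}

Next fix $F$ with $F(s^2)=\psi(s)^2$, where $\psi$ is a real even Schwartz function with compactly supported Fourier transform, and
\begin{equation}\label{F}
F(t)=1-t+t^{m+1}+O(t^{m+2}),\qquad 1-t<F(t)<1\quad(t>0).
\end{equation}
To obtain it, start from a compactly supported smooth $\psi$ satisfying \eqref{F}. Approximate it in the Schwartz topology by band-limited functions with the same Taylor polynomial of degree $2m+2$.

We use the following consequence of finite propagation speed \cite{CGT}. If $\Psi$ is even, entire of exponential type $\ell$, and bounded on $\mathbb R$, then $\Psi(\sqrt L)$ enlarges supports by at most $\ell$. It agrees with the free-space operator on functions supported farther than $\ell$ from the boundary.

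\begin{theorem}[Boundary correction]\label{base}
For every $K_*\ge0$ there is a bounded local symmetric matrix $A$ with the following properties. Its rows agree with those of $T_G(a)$ at all nodes farther than $C$ from the boundary and farther than $K_*+C$ from the corners. With constants independent of $K_*$:
\begin{enumerate}
\item[(a)] $\Lambda B-A\ge c\,1_Z$, where $Z$ is the set of nodes within $K_*$ of a corner.
\item[(b)] For $u=R^*Bv$ we have $\|u\|\le\|v\|_B$ and
\[
\|v\|_A^2\ge c\big(\|v\|_B^2-\|u\|^2\big)+c\ip{\min(L,1)u}u.
\]
\item[(c)] The residual $\res u:=ARu-BRLu$ equals $D^*DRu+Nu$. Here $D$ and $N$ are local, $D^*D\le A$, and
\[
\|DRu\|\le C\|\nabla^{m+1}u\|,\qquad \|Nu\|\le C\|\nabla^{2m+2}u\|,
\]
the latter for $u\in\operatorname{dom}(L^{m+1})\cap H^{2m+2}$.
\end{enumerate}
The same holds on an infinite sector.
\end{theorem}

\begin{proof}
Fix $\epsilon_0>0$ with $a\ge2\epsilon_0w_{m+1}$, and let $a_+=\Lambda b-a\ge0$. Since $(1-a_+/\Lambda)^{m+1}\in\fm^{m+1}$, there is a polynomial identity $1=q_0a_++\sum_{|\alpha|=m+1}q_\alpha\delta^\alpha$. Also $T(a_+)^2\le CT(a_+)$. Hence there are $c_0,r_0>0$, depending only on the stencil and $\epsilon_0$, such that for every $J\subset\mathbb Z^d$ and $v\in\ell^2(\mathbb Z^d)$,
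\begin{equation}\label{bezout}
\ip{T(a_+)v}v+\epsilon_0\sum_{|\alpha|=m+1}\|1_{J^c}T(\delta^\alpha)v\|^2\ge c_0\|1_{\{\operatorname{dist}(\cdot,J)>r_0\}}v\|^2 .
\end{equation}

For a small $\kappa>0$, define $f(\lambda)=\kappa(1-F(\lambda/\kappa))$ and
\[
A_1=\kappa\big(B-BR\,F(L/\kappa)\,R^*B\big).
\]
This matrix is local. Since $R^*BR\le I$, the function $u=R^*Bv$ satisfies $\|u\|\le\|v\|_B$, and
\begin{equation}\label{A1}
\|v\|_{A_1}^2=\kappa\big(\|v\|_B^2-\|u\|^2\big)+\ip{f(L)u}u,\qquad 0\le A_1\le\kappa B.
\end{equation}
Outside a boundary layer $Z_1$ of constant width, the rows of $A_1$ are those of $T_G(a_1)$, where
\[
\frac{a_1}b=\kappa\Big(1-bq^2\sum_k|\hat\varphi(\theta+2\pi k)|^2F(|\theta+2\pi k|^2/\kappa)\Big)
=f(|\theta|^2)+O(\kappa|\theta|^{2n}).
\]
In particular $0\le a_1\le\kappa b$.

We claim that for small $\kappa$, Lemma~\ref{sos} applies with exponent $m+1$ to $g=a-a_1-\epsilon_0w_{m+1}$. By \eqref{stencil} and \eqref{F},
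\[
g/b\ge c|\theta|^2\min(1,|\theta|^2/\kappa)^m-C|\theta|^{2m+2},
\]
with $c,C$ independent of $\kappa\le1$. For small $\kappa$ this is positive on a punctured neighbourhood of $0$ that does not depend on $\kappa$. Outside that neighbourhood, $g\ge a/2-\kappa b>0$. The leading form of $g$ is $\kappa^{-m}|\theta|^{2m+2}$ plus a form independent of $\kappa$, so it has a positive definite Gram matrix. This proves the claim. Fix such a $\kappa$ with $\kappa\max b\le c_0/2$. We obtain
\[
a-a_1=\sum_i|g_i|^2,\qquad g_i\in\fm^{m+1},
\]
where the family $(g_i)$ contains the polynomials $\sqrt{\epsilon_0}\,\delta^\alpha$.

Let $J$ consist of the nodes of $G$ farther than a large constant from the boundary and farther than $K_*+r_0$ from the corners. Set
\[
Dv=\big(1_JT(g_i)v\big)_i,\qquad A=A_1+D^*D.
\]
The interior rows are those of $T_G(a)$, and (b) follows from \eqref{A1}. Extending $v$ by zero, we have
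\[
\ip{(\Lambda B-A)v}v=\ip{T(a_+)v}v+\sum_i\|1_{J^c}T(g_i)v\|^2-\ip{(A_1-T_G(a_1))v}v .
\]
The matrix $A_1-T_G(a_1)$ is supported on $Z_1\times Z_1$ and is at most $\kappa B$, so the last form is at most $\frac{c_0}2\|1_{Z_1}v\|^2$. Both $Z_1$ and $Z$ are farther than $r_0$ from $J$. Thus \eqref{bezout} gives (a).

Finally, (c) holds with
\[
N=BR\,(f(L)-L)+\kappa BR\,F(L/\kappa)\,W .
\]
The function $(f(\lambda)-\lambda)/\lambda^{m+1}$ is bounded on $[0,\infty)$ and entire of exponential type in $\sqrt\lambda$. Together with Lemma~\ref{coord}, this shows that $N$ is local and gives its bound. The operator $DR$ annihilates $\mathbb P_m$, which gives the other bound.
\end{proof}

\subsection{Corner corrections}

Let $d=2$. Move a corner to the origin, shifting the grid with it, and let $\Gamma=\{r>0,\ 0<\vartheta<\omega\}$ be its sector. Carry out the preceding construction on $\Gamma$, making the same choices as on $\Omega$ in a disc $r\le c/h$. The operators on $\Gamma$ and on $\Omega$ then agree in a smaller disc of the same kind. We work on $\Gamma$. Until $K_*$ is fixed in Theorem~\ref{corner}, all constants are independent of it.

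Let $t$ range over $1,2,4,\dots$. Let $\zeta_t$ be a smooth radial partition of unity, with $\zeta_t=\zeta(r/t)$ supported in $t/2\le r\le2t$ for $t\ge2$. Put $\eta_\tau=\sum_{t\le\tau}\zeta_t$. A \emph{$t$-bump of order $\ell$} is a function $\phi$ supported in $t/4\le r\le4t$, whose odd reflections in the two sides are smooth, with $\|\nabla^k\phi\|\le t^{1-k}$ for $k\le\ell$. Radial cutoffs preserve the reflection property.

For grid functions $v,g$ and a function $u$, define
\begin{align*}
|v|_t&=\|\zeta_tv\|_A, & |g|_t^*&=\sup\{\ip gw:\ \|w\|_A\le1,\ \operatorname{supp}w\subset\operatorname{supp}\zeta_t\},\\
\{u\}_t&=t^{-2}\sup|\ip u\phi|, & \{Lu\}_t^*&=\sup|\ip u{L\phi}|,\\
\{v\}_t&=\{R^*Bv\}_t, & \{g\}_t^*&=\sup|\ip g{R\phi}|.
\end{align*}
The suprema over $\phi$ are over $t$-bumps, of order $2m+2$ in the left column and $2m+4$ in the right. A subscript $\sim t$ denotes the sum over all scales within a fixed factor of $t$. Bounded scales involve boundedly many nodes and are always estimated directly in $\ell^2$.

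We first record that
\begin{equation}\label{poin}
\|1_{r\le t}v\|\le Ct\|v\|_A,\qquad \|\zeta_tv\|_A+\|\eta_tv\|_A\le C\|v\|_A .
\end{equation}
For the first bound, split $u=R^*Bv$ into its spectral parts $u_1$ and $u_2$ below and above $1$. Since $\|v-Ru\|_B^2\le\|v\|_B^2-\|u\|^2$, Theorem~\ref{base}(b) gives $\|v-Ru\|+\|\nabla u_1\|+\|u_2\|\le C\|v\|_A$. Now apply Poincar\'e's inequality in $\vartheta$ to $u_1$. For the second bound, use the localization identity
\begin{equation}\label{ims}
\|\chi v\|_A^2=\ip{Av}{\chi^2v}-\tfrac12\sum_{x,y}A_{xy}(\chi(x)-\chi(y))^2v_xv_y
\end{equation}
with $\chi=\zeta_t/2$ and $\chi=(1-\zeta_t^2/4)^{1/2}$, and add. The same works for $\eta_t$. Both bounds also hold on $\Omega$ for $t\le c/h$.

By Lemma~\ref{coord} and Theorem~\ref{base}(c), bumps $\phi,\phi'$ of scale comparable to $t$ satisfy
\begin{equation}\label{bump}
\begin{gathered}
\|R\phi\|_A\le C,\qquad \|W\phi\|\le Ct^{-2m-1},\\
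|\ip{\res\phi}v|\le Ct^{-m}|v|_{\sim t},\qquad |\ip{\res\phi}{R\phi'}|\le Ct^{-2m}.
\end{gathered}
\end{equation}
It follows that $\{v\}_t+|Av|_t^*+t^{-2}|Bv|_t^*\le C|v|_{\sim t}$ and $\{g\}^*_t\le C|g|^*_{\sim t}$. It also follows that
\begin{equation}\label{weak}
\big|\{LR^*Bv\}_t^*-\{Av\}_t^*\big|\le Ct^{-m}|v|_{\sim t}.
\end{equation}

Write $O^*(t^\beta)$ for $O(t^\beta(1+\log t)^p)$ with some fixed $p$. Define classes of correctors and sources by
\begin{align*}
e\in\cC_\beta&\iff |e|_t=O^*(t^{\beta+m})\ \text{ and }\ \{e\}_t=O^*(t^\beta),\\
g\in\cS_\beta&\iff |g|^*_t=O^*(t^{\beta+m})\ \text{ and }\ \{g\}^*_t=O^*(t^\beta).
\end{align*}
Membership is always meant with uniform constants. The estimates above give $A\cC_\beta\subset\cS_\beta$ and $B\cC_{\beta-2}\subset\cS_\beta$. Say that $u$ has \emph{degree $\gamma$} if $\zeta_tu$ is $O(t^\gamma)$ times a bump of order $2m+4$ for $t\ge2$, and $u,Lu$ are bounded in $L^2$ near the vertex. Then $\res u\in\cS_{\gamma-2m}$. Decomposing $u$ and $e$ with the $\zeta_t$ gives, for finitely supported $g\in\cS_\beta$,
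\begin{equation}\label{pair}
\ip g{Ru+e}=\sum_tO^*(t^{\beta+\gamma})\qquad(u\text{ of degree }\gamma,\ e\in\cC_{\gamma-2m}).
\end{equation}
Only scales near the support of $g$ occur in the sum.

Put $\nu_k=k\pi/\omega$ and $\Phi_k=r^{\nu_k}\sin(\nu_k\vartheta)$ for integers $k\ne0$. We call the $\nu_k$ \emph{critical}. The next lemma is a form of Kondrat'ev's theory \cite{Kon}.

\begin{lemma}[The continuous problem]\label{kon}
Let $u$ be locally square integrable.
\begin{enumerate}
\item[(i)] If $u$ has bounded support in $r\ge8$ and $\beta$ is not critical, then $\sum_t t^\beta\{u\}_t\le C\sum_t t^\beta\{Lu\}^*_t$.
\item[(ii)] If $\{u\}_t=O(t^\nu)$ and $\{Lu\}_t^*=O^*(t^\beta)$ with $\beta<\nu$, then $u=\sum_{\beta<\nu_k\le\nu}c_k\Phi_k+u'$ with bounded $c_k$ and $\{u'\}_t=O^*(t^\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use $s=\log r$ and extend $u$ oddly and periodically in $\vartheta$. The two quantities are then local norms, near $s=\log t$, of $u$ in $H^{-2m-2}$ and of $(\partial_s^2+\partial_\vartheta^2)u$ in $H^{-2m-4}$. In (ii), first cut $u$ off near the vertex.

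On the $k$-th sine coefficient the operator is $(\partial_s-\nu_k)(\partial_s+\nu_k)$. For all large $k$, invert it by convolution with $-e^{-\nu_k|s|}/(2\nu_k)$. This gains two derivatives and decays faster than the weights, uniformly in $k$. For the finitely many other $k$, invert each factor by integrating from the left or from the right, whichever preserves the weight. In (i), compact support excludes homogeneous solutions. In (ii) they form the stated sum, and a critical $\beta$ costs one logarithm.
\end{proof}

\begin{lemma}[Solvability away from the vertex]\label{solve}
For every real $\beta$ and $g\in\cS_\beta$ there is $e\in\cC_\beta$ such that $Ae=g$ outside a disc of constant radius.
\end{lemma}

\begin{proof}
\emph{Step 1.} For every $\epsilon>0$, all sufficiently large $t$, and every grid function $v$,
\begin{equation}\label{cacc}
|v|_t\le C|Av|_t^*+\epsilon|v|_{\sim t}+C_\epsilon\{v\}_{\sim t}.
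\end{equation}
Indeed, \eqref{ims} gives $|v|_t\le C|Av|_t^*+Ct^{-1}\sum_{t'\sim t}\|\zeta_{t'}v\|$. To estimate $w=\zeta_tv$, put $u=R^*Bw$ and $\phi=F(\delta^2t^2L)u$ with $\delta$ small. Since $1-F(s)\le\min(s,1)$, Theorem~\ref{base}(b) gives
\[
\|w\|_B^2\le C(1+\delta^2t^2)|v|_t^2+\ip u\phi .
\]
By finite propagation speed and elliptic regularity, $\phi$ is $C_\delta t^{-1}\|w\|$ times a $t$-bump, and $\|\phi\|\le C\|w\|$. Commuting $\zeta_t$ with the local operator $BR$ costs $O(t^{-1})$ in norm. Hence
\[
\ip u\phi\le\ip{Bv}{R(\zeta_t\phi)}+C|v|_{\sim t}\|w\|\le\big(C_\delta t\{v\}_t+C|v|_{\sim t}\big)\|w\|.
\]
So $t^{-1}\|w\|\le C(\delta+t^{-1})|v|_{\sim t}+C_\delta\{v\}_t$, which proves \eqref{cacc}.

\emph{Step 2.} Let $\nu$ be noncritical, and let $v$ be finitely supported in $r\ge K_2$. By Lemma~\ref{kon}(i) and \eqref{weak},
\[
\sum_t t^\nu\{v\}_t\le C\sum_t t^\nu|Av|_t^*+CK_2^{-m}\sum_t t^\nu|v|_t .
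\]
Combine this with \eqref{cacc}, choosing first $\epsilon$ small and then $K_2$ large. The result is
\[
\sum_t t^\nu|v|_t\le C\sum_t t^\nu|Av|^*_t .
\]
Suppose $|g|_t^*=O(t^\nu)$. The functional $Av\mapsto\ip gv$ is then bounded for the norm on the right. The Hahn--Banach theorem gives $e$ with $Ae=g$ in $r\ge K_2$ and $|\ip ey|\le C\sum_t t^\nu|y|_t^*$ for all finitely supported $y$. Taking $y=\zeta_tA\zeta_te$ shows that $|e|_t=O(t^\nu)$.

\emph{Step 3.} Let $g\in\cS_\beta$. Choose $\delta\in(0,1/2)$ so that $\nu=\beta+m+\delta$ is not critical and $(\beta,\beta+2\delta]$ contains no critical number. Take $e$ from Step 2. By \eqref{weak} and Lemma~\ref{kon}(ii),
\begin{equation}\label{expan}
R^*Be=\sum_{\beta+\delta<\nu_k\le\nu}c_k\Phi_k+u',\qquad \{u'\}_t=O^*(t^{\beta+\delta}).
\end{equation}
For each $k$ in this sum, apply Step 2 to the source $-\res((1-\eta_1)\Phi_k)$, with a noncritical exponent in $[\nu_k-m,\nu_k-1/2]$. This gives $v_k=R((1-\eta_1)\Phi_k)+e_k'$ with $Av_k=0$ outside a disc and $|e'_k|_t=O(t^{\nu_k-1/2})$. The function $R^*Bv_k$ also has an expansion of the form \eqref{expan}. It consists of $\Phi_k$ and terms with lower exponents.

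Subtracting multiples of the $v_k$ from $e$, from the highest exponent down, removes the sum in \eqref{expan}. Then \eqref{cacc} gives $|e|_t\le O^*(t^{\beta+m})+\epsilon|e|_{\sim t}$. Since $|e|_t=O(t^\nu)$, iteration with small $\epsilon$ yields $|e|_t=O^*(t^{\beta+m})$. Now \eqref{weak} gives $\{LR^*Be\}^*_t=O^*(t^\beta)$. Lemma~\ref{kon}(ii), with $\beta+2\delta$ in place of $\nu$, gives $\{e\}_t=O^*(t^\beta)$.
\end{proof}

For $i=(k,l)$ with $k\ge1$ and $l\ge0$, put
\[
\gamma_i=\nu_k+2l,\qquad s_i=\frac{(-r^2/4)^l}{l!\,(\nu_k+1)\cdots(\nu_k+l)}\,\Phi_k,\qquad i^-=(k,l-1).
\]
Quantities indexed by $(k,-1)$ are zero. Then $-\Delta s_i=s_{i^-}$. Let $\cI=\{i:\gamma_i<2m\}$. By Lemma~\ref{solve} and induction on $l$, choose $e_i\in\cC_{\gamma_i-2m}$ for $i\in\cI$ so that $Ae_i=Be_{i^-}-\res s_i$ outside a disc. Define
\[
\sigma_i=Rs_i+e_i,\qquad \rho_i=A\sigma_i-B\sigma_{i^-}.
\]
The $\rho_i$ are bounded and supported in a disc of constant radius.

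We need a cutoff that respects the classes $\cC_\beta$. For large $\tau$, put
\[
e^\tau=\eta_\tau e+R\xi,\qquad \xi=\eta_\tau R^*Be-R^*B(\eta_\tau e).
\]
Then $e^\tau=e$ for $r\le\tau/2$, and $e^\tau=0$ for $r\ge4\tau$. We have $\|\xi\|\le C|e|_{\sim\tau}$ and $R^*Be^\tau=\eta_\tau R^*Be-W\xi$. So by \eqref{poin} and \eqref{bump}, $e\in\cC_\beta$ implies $e^\tau\in\cC_\beta$ uniformly in $\tau$. With $\sigma_i^\tau=R(\eta_\tau s_i)+e_i^\tau$, we obtain
\begin{equation}\label{trunc}
A\sigma_i^\tau=B\sigma_{i^-}^\tau+BR[L,\eta_\tau]s_i+\rho_i+y_i^\tau .
\end{equation}
Here $y_i^\tau=\res(\eta_\tau s_i)+Ae_i^\tau-Be_{i^-}^\tau-\rho_i$ lies in $\cS_{\gamma_i-2m}$ and is supported in $\tau/4\le r\le8\tau$.

\begin{theorem}[Corner correction]\label{corner}
For a sufficiently large constant $K_*$ there are symmetric matrices $\tilde A,\tilde B$, differing from $A,B$ only between nodes in $r\le K_*$, such that $\hat\rho_i=\tilde A\sigma_i-\tilde B\sigma_{i^-}$ satisfies, for $i,j\in\cI$,
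\begin{equation}\label{cancel}
\hat\rho_i=0\quad\text{if }\gamma_i<m,\qquad \ip{\hat\rho_i}{\sigma_j}=0\quad\text{if }\gamma_i+\gamma_j<2m.
\end{equation}
When these changes are made at all corners of $\Omega$,
\[
\tfrac12A\le\tilde A\le2A,\qquad \tfrac12B\le\tilde B\le2B,\qquad \tilde A\le\Lambda\tilde B .
\]
Moreover $U^T\tilde BU=B$ for a bounded matrix $U$ that differs from the identity only near the corners.
\end{theorem}

\begin{proof}
\emph{Step 1: a symmetry relation.} Write $\eta=\eta_\tau$ and consider the mass defects
\begin{align*}
M_{ij}^\tau&=\ip{B\sigma_i^\tau}{\sigma_j^\tau}-\ip{\eta s_i}{\eta s_j}\\
&=-\ip{W\eta s_i}{\eta s_j}+\ip{Be_i^\tau}{\sigma_j^\tau}+\ip{Be_j^\tau}{R\eta s_i}.
\end{align*}
By \eqref{bump} and \eqref{pair}, scale $t$ contributes $O^*(t^{\gamma_i+\gamma_j+2-2m})$. So these numbers are bounded when $\gamma_i+\gamma_j+2<2m$. For such pairs let $M_{ij}$ be their limit along a common subsequence $\tau\to\infty$. For all other pairs set $M_{ij}=0$. The matrix $M$ is symmetric and bounded.

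Let $\gamma_i+\gamma_j<2m$, and pair \eqref{trunc} with $\sigma_j^\tau$. The function $[L,\eta]s_i$ is $O(\tau^{\gamma_i-2})$ times a $\tau$-bump, and $\eta s_{i^-}+[L,\eta]s_i=L(\eta s_i)$. Therefore
\[
\ip{A\sigma_i^\tau}{\sigma_j^\tau}-\ip{L(\eta s_i)}{\eta s_j}=\ip{\rho_i}{\sigma_j}+M^\tau_{i^-j}+O^*(\tau^{\gamma_i+\gamma_j-2m}).
\]
The left side is symmetric in $i,j$. Passing to the limit shows that
\begin{equation}\label{sym}
\ip{\rho_i}{\sigma_j}+M_{i^-j}\quad\text{is symmetric in $i,j$ when }\gamma_i+\gamma_j<2m .
\end{equation}

\emph{Step 2: the matrices.} The $s_i$ are linearly independent on every annulus. Choose $\phi_i\in C_c^\infty(\Gamma\cap\{1/2<r<2\})$ with $\ip{\phi_i}{s_j}=\delta_{ij}$. Let $t_*$ be a large scale and $K_*=8t_*$. Since all constants so far are independent of $K_*$,
\[
\ip{BR\phi_i(\cdot/t_*)}{\sigma_j}=t_*^{\gamma_j+2}(\delta_{ij}+o(1))\qquad(t_*\to\infty).
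\]
Hence there are linear combinations $\psi_i$ of the vectors $R\phi_k(\cdot/t_*)$ such that $\ell_i=B\psi_i$ satisfies
\[
\ip{\ell_i}{\sigma_j}=\delta_{ij},\qquad \|\ell_i\|\le Ct_*^{-\gamma_i-1}.
\]
Define
\[
\tilde B=B-\sum_{i,j}M_{ij}\ell_i\ell_j^T,\qquad
\tilde\rho_i=A\sigma_i-\tilde B\sigma_{i^-}=\rho_i+\sum_jM_{i^-j}\ell_j .
\]
By \eqref{sym}, $\ip{\tilde\rho_i}{\sigma_j}$ is symmetric when $\gamma_i+\gamma_j<2m$. So the matrix
\[
\tilde A=A-\sum_{\gamma_i<m}\big(\tilde\rho_i\ell_i^T+\ell_i\tilde\rho_i^T\big)+\sum_{\gamma_i,\gamma_j<m}\ip{\tilde\rho_i}{\sigma_j}\,\ell_i\ell_j^T
\]
is symmetric. It satisfies $(\tilde A-A)\sigma_j=-\tilde\rho_j$ for $\gamma_j<m$, which is the first part of \eqref{cancel}. If $\gamma_i\ge m$ and $\gamma_i+\gamma_j<2m$, then $\gamma_j<m$, and
\[
\ip{\hat\rho_i}{\sigma_j}=\ip{\tilde\rho_i}{\sigma_j}-\ip{\sigma_i}{\tilde\rho_j}=0 .
\]

\emph{Step 3: size.} By \eqref{poin}, $|\ip{\ell_i}v|\le Ct_*^{-\gamma_i}\|v\|_A$ and $|\ip{\tilde\rho_i}v|\le C\|v\|_A$. Thus
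\[
|\ip{(\tilde A-A)v}v|\le Ct_*^{-\nu_1}\|v\|_A^2,\qquad \|\tilde A-A\|+\|\tilde B-B\|\le Ct_*^{-1}.
\]
Both differences are supported in $r\le K_*$. For large $t_*$ the three inequalities follow, the last one from Theorem~\ref{base}(a).

Finally, $\tilde B=B(I+V)$ with $V=-\sum M_{ij}\psi_i(B\psi_j)^T$, summed over all corners. The operator $V$ is small and self-adjoint for the $B$-inner product. Hence $U=(I+V)^{-1/2}$ has the form $I+\sum M'_{ij}\psi_i(B\psi_j)^T$, with $i,j$ belonging to the same corner, and $U^T\tilde BU=B$.
\end{proof}

\section{Eigenvalue estimates}\label{sec:eig}

We return to $\Omega$ and define
\[
H=T_G(a)-U^T\tilde AU .
\]
If there are no corners, take $\tilde A=A$, $\tilde B=B$ and $U=I$. Part (i) of Theorem~\ref{main} holds by construction. The GEVP is congruent to $\tilde Av=\tilde\lambda\tilde Bv$, and $0<\tilde A\le\Lambda\tilde B$. This proves (ii). It remains to prove (iii).

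Let $E_\mu$ be the span of the eigenfunctions of $L$ with eigenvalue at most $\mu$, where $\mu$ is small and at least the lowest eigenvalue. Then $\mu\ge ch^2$. We can therefore choose a dyadic $\tau$, comparable to $\mu^{-1/2}$, such that the discs of radius $64\tau$ about the corners are disjoint and the sector constructions agree with those on $\Omega$ inside them. Below, $o(1)$ refers to $\mu\to0$ and is uniform in $h$.

\begin{lemma}[Corrected trial vectors]\label{trial}
There is a linear map $\tilde R:E_\mu\to\ell^2(G)$ such that $\cR u=\tilde A\tilde Ru-\tilde B\tilde RLu$ satisfies, for unit vectors $u,u'\in E_\mu$ and all $v$,
\begin{gather}
\|\tilde Ru-Ru\|+\|\tilde B\tilde Ru-BRu\|+\|Wu\|=o(1),\label{r0}\\
|\ip{\cR u}v|\le\varepsilon\tau^{-1}\big(\|v\|_A+\tau^{-1}\|v\|\big),\label{r1}\\
|\ip{\cR u}{\tilde Ru'}|\le\varepsilon^2\tau^{-2}.\label{r2}
\end{gather}
Here $\varepsilon=C\tau^{-m}\log^{p}\tau$, with $p=0$ if there are no corners.
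\end{lemma}

\begin{proof}
We have $\|L^ku\|\le C_k\tau^{-2k}$ and $\|Wu\|\le C\|\nabla u\|\le C\tau^{-1}$. Elliptic regularity on balls of radius comparable to $\tau$ gives $\|\nabla^ku\|\le C_k\tau^{-k}$ outside the discs $r\le\tau/8$. If there are no corners, take $\tilde R=R$. All three estimates then follow from Theorem~\ref{base}(c).

At a corner, an eigenfunction with eigenvalue $\lambda$ has the Fourier--Bessel expansion $\sum_kc_k\sum_l\lambda^ls_{(k,l)}$. This defines linear functionals $c_i$ on $E_\mu$ with $c_{i^-}(Lu)=c_i(u)$. The classical corner expansion \cite{Kon} gives
\begin{equation}\label{cexp}
u=\sum_{i\in\cI}c_i(u)s_i+u_0,\qquad |c_i(u)|\le C\tau^{-1-\gamma_i},\qquad |\nabla^ku_0|\le C_k\tau^{-1-2m}r^{2m-k}
\end{equation}
for $r\le32\tau$. To obtain these bounds, rescale $\tau$ to $1$ and expand $L^\ell u,\dots,Lu,u$ successively, for a large fixed $\ell$, ending at a noncritical order above $2m$. No logarithms arise, since every $s_{(k,l)}$ equals $-\Delta s_{(k,l+1)}$.

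Define, with sums over the corners understood,
\[
\tilde Ru=Ru+\sum_{i\in\cI}c_i(u)e_i^\tau .
\]
By \eqref{poin}, $\|c_i(u)e_i^\tau\|=O^*(\tau^{-1-\gamma_i})+O^*(\tau^{-m})$. Also $\tilde Ru=O(\tau^{-1})$ in $r\le K_*$. This proves \eqref{r0}.

Let $u_\infty=(1-\sum\eta_\tau)u$, where the sum is over the corners. By \eqref{trunc},
\[
\cR u=\res u_\infty+\sum_{i\in\cI}c_i(u)\hat\rho_i+z,
\]
where
\begin{align*}
z={}&\sum_{i\in\cI}c_i(u)y_i^\tau+\res(\eta_\tau u_0)+(\tilde A-A)Ru_0-(\tilde B-B)RLu_0\\
&-\sum_{i\in\cI,\ \gamma_i+2\ge2m}c_i(Lu)\tilde Be_i^\tau .
\end{align*}
We estimate the three terms of $\cR u$ in turn. Write $\mathcal L$ for a constant times a fixed power of $\log\tau$. For $t\le16\tau$, \eqref{cexp} shows that $\tau u'$ has degree $0$ and that
\begin{equation}\label{diff}
|\tilde Ru'-Ru'|_t\le\mathcal L\tau^{-1}t^{-m}.
\end{equation}

\emph{The term $\res u_\infty$.} It is supported in $r\ge\tau/2$. Theorem~\ref{base}(c) gives $\|DRu_\infty\|\le C\tau^{-m-1}$ and $\|Nu_\infty\|\le C\tau^{-2m-2}$. In that region, $D\tilde Ru'$ has norm at most $\mathcal L\tau^{-m-1}$, by regularity and \eqref{diff}. This gives the bounds in \eqref{r1} and \eqref{r2}.

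\emph{The term $\sum c_i(u)\hat\rho_i$.} By \eqref{cancel}, only indices with $\gamma_i\ge m$ occur. The term is therefore $O(\tau^{-m-1})$ and is supported in $r\le K_*$, so \eqref{poin} gives the bound in \eqref{r1}. On its support,
\[
\tilde Ru'=\sum_{j\in\cI}c_j(u')\sigma_j+O(\tau^{-1-2m}).
\]
By \eqref{cancel}, only pairs with $\gamma_i+\gamma_j\ge2m$ contribute to the pairing with the sum. The whole pairing is thus $O(\tau^{-2m-2})$.

\emph{The term $z$.} It is supported in $r\le8\tau$, and
\[
|z|_t^*\le\mathcal L\tau^{-1-2m}t^m,\qquad \{z\}_t^*\le\mathcal L\tau^{-1-2m}.
\]
For the first sum in $z$, this holds because $y_i^\tau\in\cS_{\gamma_i-2m}$ lives at scale $\tau$. For the terms in $u_0$, it holds because $\tau^{1+2m}\eta_\tau u_0$ has degree $2m$. For the last sum, use $|c_i(Lu)|\le C\tau^{-3-\gamma_i}$ and $\tilde Be_i^\tau\in\cS_{\gamma_i+2-2m}$, whose index is nonnegative. Summing over the scales with \eqref{poin} gives $|\ip zv|\le\mathcal L\tau^{-m-1}\|v\|_A$. By \eqref{diff}, each of the $O(\log\tau)$ scales contributes at most $\mathcal L\tau^{-2m-2}$ to $\ip z{\tilde Ru'}$. This completes the proof.
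\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Put $\lambda=h^2\lambda_j$ and $\tilde\lambda=h^2\lambda_j^h$. If $\lambda$ exceeds a fixed positive constant, the estimate follows from (ii). Otherwise let $\mu=M_0\lambda$, with a large constant $M_0$ chosen below. We may assume that $\mu$ is as small as needed.

\emph{Ritz values.} On $E_\mu$, put $\mathsf M=\tilde R^*\tilde B\tilde R$ and $\mathsf K=\tilde R^*\tilde A\tilde R$. By \eqref{r0} and \eqref{r2},
\[
\mathsf M=I+o(1),\qquad \|\mathsf K-\mathsf ML\|\le\varepsilon^2\tau^{-2}.
\]
Let $X=\mathsf M^{1/2}$ and $\Theta=X^{-1}\mathsf KX^{-1}$, and let $\theta_j$ be the $j$-th eigenvalue of $\Theta$. Then $\|\Theta X-XL\|\le C\varepsilon^2\mu$. We claim that
\begin{equation}\label{ritz}
|\theta_j-\lambda|\le C\varepsilon^2\mu .
\end{equation}
This is a case of Kahan's residual bound \cite[Chapter 11]{Par}, and the proof is short. Suppose $\theta_j>\lambda$. Let $P_1$ project onto the first $j$ eigenvectors of $L$, and let $P_2$ project onto the eigenvectors of $\Theta$ with index at least $j$. Put $Y=P_2XP_1$. Counting dimensions gives $\|Y\|\ge\|X^{-1}\|^{-1}$. The separation of the two spectra gives
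\[
(\theta_j-\lambda)\|Y\|\le\|\Theta Y-YL\|\le\|\Theta X-XL\| .
\]
The case $\theta_j<\lambda$ is symmetric, so \eqref{ritz} holds. By the min--max principle, $\tilde\lambda\le\theta_j$.

\emph{Lower bound.} Let $w$ be $\tilde B$-orthogonal to $\tilde RE_\mu$. By \eqref{r0}, the component of $R^*Bw$ in $E_\mu$ has norm $o(1)\|w\|$. Theorem~\ref{base}(b) then gives $\|w\|_{\tilde A}^2\ge c\mu\|w\|_{\tilde B}^2$, with $c$ independent of $M_0$. Choose $M_0\ge\max(1,4/c)$.

For $v=\tilde Ru$ we have $\ip{\tilde Av}w=\ip{\cR u}w$, because $Lu\in E_\mu$. So \eqref{r1} gives
\[
|\ip{\tilde Av}w|\le C\varepsilon\mu^{1/2}\|v\|_{\tilde B}\|w\|_{\tilde A},
\]
and therefore
\[
\|v+w\|_{\tilde A}^2\ge\|v\|_{\tilde A}^2-C\varepsilon^2\mu\|v\|_{\tilde B}^2+2\lambda\|w\|_{\tilde B}^2 .
\]
The min--max principle gives $\tilde\lambda\ge\min(\theta_j-C\varepsilon^2\mu,\,2\lambda)$. Together with \eqref{ritz} and the upper bound, this yields $|\tilde\lambda-\lambda|\le C\varepsilon^2\lambda$. Since $\tau$ is comparable to $\lambda^{-1/2}$, this is (iii), after doubling $p$.
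\end{proof}

\begin{remark}[Eigenvectors]
Fix $j$, and let $u$ be a normalized eigenfunction for $\lambda=h^2\lambda_j$. Write $\tilde Ru=v+w$, where $v$ is the component along the eigenvectors of $(\tilde A,\tilde B)$ whose indices $k$ satisfy $\lambda_k=\lambda_j$. For small $h$, the other eigenvalues satisfy $|\tilde\lambda_k-\lambda|\ge c_j(\tilde\lambda_k+\lambda)$. Test \eqref{r1} with the vector obtained from $w$ by multiplying its $k$-th component by the sign of $\tilde\lambda_k-\lambda$. This gives $\|w\|\le C_j\varepsilon$. By \eqref{diff} and Lemma~\ref{coord}, $R^*Bv$ approximates $u$ with $L^2$ error $O(h^m|\log h|^p)$ outside any fixed neighbourhood of the corners of the original domain. There, $U$ has no effect.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

The Hankel corrections of \cite{Deng} give analytical eigenpairs, and the absence of outliers and the order of accuracy can be read off from them. Theorem~\ref{main} shows that the last two properties persist without the formulas. Every stencil satisfying \eqref{stencil} has them on every smooth domain, and on every polygon up to a logarithm in the error, with a uniform grid and an unchanged mass matrix.

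The result has several limits. The boundary rows are wider than the interior stencil, and we have not estimated $K$. The construction uses the local wave kernel and, at corners, solutions of problems on an infinite sector, so further work is needed to turn it into a practical assembly procedure. The matrices are not Galerkin matrices, and the unknowns near the boundary are not point values. For eigenvectors we have proved only order $m$, up to logarithms. We do not know whether the logarithm in (iii) can always be removed. Other boundary conditions, curved sides meeting at a corner, and edges in three dimensions are not treated here.

\end{document}
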